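\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\oh}{{\otimes h}}
\DeclareMathOperator{\hrank}{hrank}
\DeclareMathOperator{\hbrank}{hbrank}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Hermitian Ranks of Sums of Basis Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nie and Yang showed that a canonical basis Hermitian tensor, whose two labels differ in $d\ge1$ modes, has Hermitian rank $2d$. We extend this to sums of arbitrarily many basis tensors. A mode is separating for such a sum if the summands use distinct unordered index pairs in it, with two unequal indices for each off-diagonal summand. When at least $33$ modes are separating, we prove that the Hermitian rank is the sum of the ranks of the summands, and that every rank decomposition splits accordingly. In particular, the $m$-partite GHZ state with $n$ levels has Hermitian rank $mn(n-1)+n$ for all $n$ and all $m\ge33$. With $h\ge1$ off-diagonal summands and four separating modes (two, if no summand is diagonal), additivity fails by at most $2(h-1)$. This loss occurs in an example with two modes. We also show that the Hermitian border rank of a single basis tensor equals its Hermitian rank.
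\end{abstract}

\maketitle

\section{Introduction}

Fix positive integers $m$ and $n_1,\ldots,n_m$. A {\it label} is an integer tuple $I=(I(1),\ldots,I(m))$ with $1\le I(k)\le n_k$, and the positions $k=1,\ldots,m$ are called {\it modes}. A complex array $\cH=(\cH_{IJ})$, indexed by pairs of labels, is a {\it Hermitian tensor} if $\cH_{JI}=\overline{\cH_{IJ}}$ for all $I,J$. These tensors form a real vector space $\bC^{[n_1,\ldots,n_m]}$. It is spanned by the products
\[
[u^1,\ldots,u^m]_\oh:=u^1\otimes\cdots\otimes u^m\otimes\overline{u^1}\otimes\cdots\otimes\overline{u^m},\qquad u^k\in\bC^{n_k},
\]
as shown by Ni~\cite{Ni19}. An expression
\begin{equation}\label{eq:HD}
\cH={\sum}_{i=1}^r\lambda_i[u_i^1,\ldots,u_i^m]_\oh,\qquad \lambda_i\in\bR,
\end{equation}
is a {\it Hermitian decomposition} of length $r$. The least length is the {\it Hermitian rank} $\hrank(\cH)$, and a decomposition of that length is a {\it rank decomposition}. The least $r$ such that $\cH$ is a limit of tensors of Hermitian rank at most $r$ is the {\it Hermitian border rank} $\hbrank(\cH)$.

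In quantum physics, \eqref{eq:HD} writes a state or an observable as a signed combination of pure product states. Shortest such combinations were studied for two qubits by Sanpera, Tarrach and Vidal~\cite{STV}. We refer to \cite{Guehne} for their use in measuring entanglement witnesses, and to \cite{DNY} for decompositions of separable tensors.

Matrix flattenings and Kruskal type criteria give lower bounds for Hermitian ranks. These bounds also hold for the ordinary complex cp rank, which can be much smaller. Nie and Yang~\cite{NY} went beyond them for the canonical basis. Let $\E^{IJ}(c)$ be the {\it basis tensor} with entry $c\ne0$ at $(I,J)$, entry $\bar c$ at $(J,I)$, and zeros elsewhere. It is {\it diagonal} if $I=J$; then $c$ is real and the Hermitian rank is one. If $I$ and $J$ differ in exactly $d\ge1$ modes, then the cp rank is two, but
\begin{equation}\label{eq:NY}
\hrank\E^{IJ}(c)=2d
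\end{equation}
by \cite[Theorem~2.3]{NY}.

Every nonzero Hermitian tensor has a unique expansion
\begin{equation}\label{eq:exp}
\cH={\sum}_{p=1}^{h+v}\E^{I_pJ_p}(c_p),
\end{equation}
with $c_p\neq 0$ and distinct sets $\{I_p,J_p\}$. We list the $h$ off-diagonal summands first and the $v$ diagonal ones last. Let $d_p$ be the number of modes in which $I_p$ and $J_p$ differ. Then \eqref{eq:NY} gives
\begin{equation}\label{eq:beta}
\hrank(\cH)\le\beta(\cH):=2(d_1+\cdots+d_h)+v.
\end{equation}
We study when equality holds. The relevant condition depends only on the positions of the nonzero entries.

\begin{definition}
The mode $k$ is {\it separating} for $\cH$ if the sets $\{I_p(k),J_p(k)\}$, $p=1,\ldots,h+v$, are pairwise distinct, and have two elements for $p\le h$.
\end{definition}

These sets may overlap, so \eqref{eq:exp} need not be a direct sum of Hermitian tensors. They may even run over all sets of one or two indices, as they do for the GHZ state.

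For cp ranks, additivity under direct sums fails in general~\cite{Shitov}. Li~\cite{Li} recently proved it for real cp ranks of order at least three, when one summand is a Hankel tensor. This bears on our question as follows. Suppose that $v=0$ and that all $m\ge3$ modes are separating. As a real tensor over $m$ spaces of Hermitian matrices, $\cH$ is a direct sum of $h$ copies of the form $\mathrm{Re}(z_1\cdots z_m)$. Its real cp rank is $mh$, by \cite[Theorem~2.1 and Proposition~3.5]{Li}; the latter rests on a multilinear version of the Alder--Strassen bound~\cite{AS}. This yields $\hrank(\cH)\ge mh$, which is half of $\beta(\cH)$.

\medskip\noindent
{\bf Contributions}\,
The main result is that
\[
\hrank(\cH)=\beta(\cH)\quad\text{whenever $\cH$ has at least $33$ separating modes.}
\]
There is no restriction on the number of summands, the coefficients, the dimensions, or the remaining modes. Under the same assumption, every rank decomposition of $\cH$ is a union of rank decompositions of its summands. This determines the Hermitian rank of the GHZ state with any number of levels, for $m\ge33$. These results are given in Section~\ref{sc:add}.

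With fewer separating modes, we show for $h\ge1$ that
\[
\hrank(\cH)\ge\beta(\cH)-2(h-1).
\]
This needs four separating modes, or two if $v=0$. It improves the above bound $mh$ to $2(m-1)h+2$, and it is attained by a tensor with $m=2$ and $h=3$. If $v=0$ and there are two separating modes in which every summand has an index of its own, we again get $\hrank(\cH)=\beta(\cH)$. The case of one summand is \eqref{eq:NY} for $d\ge2$. This is done in Section~\ref{sc:low}.

For a single basis tensor, we strengthen \eqref{eq:NY} to $\hbrank\E^{IJ}(c)=2d$, with an explicit ball in which the Hermitian rank is at least $2d$. This is shown in Section~\ref{sc:border}.

The tools are prepared in Section~\ref{sc:fun}. We use the splitting theorem of Lovitz and Petrov~\cite{LP}, together with their idea of comparing two decompositions one connected component at a time. A closely related statement is Kneser's theorem for products of codes, due to Mirandola and Z\'emor~\cite{MZ}. The new ingredients are dimension estimates that use the conjugate pairs in \eqref{eq:HD}. Some open questions are listed in Section~\ref{sc:con}.

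\medskip\noindent
{\bf Notation}\,
We write $[n]:=\{1,\ldots,n\}$, and $e_a$ is the $a$th standard unit vector. The norm $\|\cdot\|$ of an array is the Euclidean norm of its entries, and $^*$ is the conjugate transpose. For spaces $F,F'$ of complex functions on a finite set, $FF'$ is the span of the pointwise products $ff'$ with $f\in F$ and $f'\in F'$. The space of restrictions to a subset $S$ is $F|_S$. Spans and dimensions are over $\bC$ from now on.

\section{Function spaces of Hermitian decompositions}
\label{sc:fun}

This section turns lower bounds for lengths into lower bounds for dimensions of function spaces. Fix a tensor \eqref{eq:exp} with at least two separating modes, and a decomposition \eqref{eq:HD} of it with nonzero terms.

\subsection{Product spaces}

The $2h$ positions $(I_p,J_p)$, $(J_p,I_p)$, $p\le h$, are called {\it arcs}, and $T$ is the set of arcs. For an arc $t=(I,J)$, let
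\[
\bar t:=(J,I),\quad c_t:=\cH_{IJ},\quad a_k(t):=I(k),\quad b_k(t):=J(k).
\]
Each diagonal summand is a real multiple of a tensor $[e_{a_1},\ldots,e_{a_m}]_\oh$. Subtracting these summands from both sides of \eqref{eq:HD}, we get
\begin{equation}\label{eq:rel}
{\sum}_{i\in R}\lambda_iP_i={\sum}_{t\in T}c_tP_t,\qquad |R|=r+v,
\end{equation}
where $P_i:=[u_i^1,\ldots,u_i^m]_\oh$ and
\[
P_t:=e_{a_1(t)}\otimes\cdots\otimes e_{a_m(t)}\otimes e_{b_1(t)}\otimes\cdots\otimes e_{b_m(t)}.
\]
Let $\Delta\subseteq R$ index the $v$ terms that come from diagonal summands, and let $\Omega$ be the disjoint union of $R$ and $T$.

For $k\in[m]$ and $a\in[n_k]$, define functions $x^k_a,y^k_a$ on $\Omega$ by
\[
x_a^k(i):=(u_i^k)_a,\quad y_a^k(i):=\overline{(u_i^k)_a},\quad
x_a^k(t):=(e_{a_k(t)})_a,\quad y_a^k(t):=(e_{b_k(t)})_a,
\]
for $i\in R$ and $t\in T$. Put
\[
X_k:=\spn\{x_a^k\}_{a},\quad Y_k:=\spn\{y_a^k\}_{a},\quad C_k:=X_kY_k,\quad C_M:={\prod}_{k\in M}C_k .
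\]
Then \eqref{eq:rel} says that
\begin{equation}\label{eq:quad}
{\sum}_{i\in R}\lambda_if(i)={\sum}_{t\in T}c_tf(t)\qquad\text{for all }f\in C_{[m]}.
\end{equation}

A {\it product space} is a product $F$ of some of $X_1,Y_1,\ldots,X_m,Y_m$, each used at most once, together with its list of factors. It {\it contains} the mode $k$ if both $X_k,Y_k$ are factors, and it {\it avoids} $k$ if neither is. For $S\subseteq\Omega$, keep in each $P_\omega$, $\omega\in S$, only the tensor factors that correspond to the factors of $F$. The span of the resulting tensors has dimension $\dim F|_S$, since row rank equals column rank.

We will often use the functions
\[
z_t^k:=x^k_{a_k(t)}y^k_{b_k(t)}\in C_k,\qquad \sigma_k:={\sum}_ax_a^ky_a^k\in C_k .
\]
On $R$, we have $\sigma_k>0$ and $z^k_{\bar t}=\overline{z^k_t}$. On $T$, the function $\sigma_k$ vanishes at the arcs with $a_k(t)\ne b_k(t)$. Denote the number of these arcs by $2h_k$, so that
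\begin{equation}\label{eq:hk}
\beta(\cH)=2(h_1+\cdots+h_m)+v.
\end{equation}
If $k$ is separating, then $h_k=h$, and $z_t^k$ is $1$ at $t$ and $0$ at all other arcs. Hence $\dim F|_T=2h$ for every product space $F$ that contains a separating mode.

\begin{lemma}\label{lm:detect}
Let $F$ be a product space that avoids a separating mode. For every arc $t$, there is a function $g_t$ such that
\[
c_tf(t)={\sum}_{i\in R}\lambda_ig_t(i)f(i)\qquad\text{for all }f\in F.
\]
In particular, a function in $F$ that vanishes on $R$ is zero.
\end{lemma}
\begin{proof}
Let $g_t$ be the product of $x^k_{a_k(t)}$ over the $X_k$ missing from $F$, and of $y^k_{b_k(t)}$ over the missing $Y_k$. It has a factor $z_t^l$ with $l$ separating. So it is $1$ at $t$ and $0$ at the other arcs. Apply \eqref{eq:quad} to $fg_t$.
\end{proof}

\begin{lemma}\label{lm:grow}
Let $F$ be a product space that contains a separating mode and avoids the mode $k$. If $FC_k$ avoids a separating mode, then
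\[
\dim FC_k\ge\dim F+2h_k.
\]
\end{lemma}
\begin{proof}
Since $\sigma_k>0$ on $R$, Lemma~\ref{lm:detect} shows that $\dim F\sigma_k=\dim F$. The subspace $F\sigma_k$ of $FC_k$ vanishes at $2h_k$ arcs, while functions in $FC_k$ take arbitrary values on $T$.
\end{proof}

\subsection{Connected decompositions}

A finite family of nonzero vectors is {\it connected} if it cannot be partitioned into two nonempty subfamilies whose spans intersect trivially.

\begin{theorem}[{\cite[Theorem~4]{LP}}]\label{th:split}
Let $\{w_{\omega,1}\otimes\cdots\otimes w_{\omega,\ell}\}_\omega$ be a connected family of at least two nonzero tensors, with $\ell\ge2$. Then its span has dimension at least
\[
1+{\sum}_{\nu=1}^\ell\big(\dim\spn\{w_{\omega,\nu}\}_\omega-1\big).
\]
\end{theorem}

We call the decomposition \eqref{eq:HD} {\it connected} if the family $\{P_\omega\}_{\omega\in\Omega}$ is connected.

\begin{lemma}\label{lm:comp}
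Suppose \eqref{eq:HD} is a rank decomposition. Then the summands in \eqref{eq:exp} can be partitioned into nonempty groups, with sums $\cH_1,\ldots,\cH_\ell$, such that \eqref{eq:HD} is a union of connected rank decompositions of $\cH_1,\ldots,\cH_\ell$.
\end{lemma}
\begin{proof}
By splitting repeatedly, partition $\Omega$ into connected parts whose spans form a direct sum. Then \eqref{eq:rel} holds for each part separately. Its left side is Hermitian, and the $P_t$ are distinct coordinate tensors. So a part that contains $t$ also contains $\bar t$. Thus each part consists of a group of summands of \eqref{eq:exp}, together with terms of \eqref{eq:HD} that have the same sum. Since $r$ is minimum, the group is nonempty and these terms form a rank decomposition of its sum.
\end{proof}

Note that $\beta(\cH)=\sum_\nu\beta(\cH_\nu)$, and that a separating mode for $\cH$ is separating for each $\cH_\nu$. So it is enough to study connected decompositions.

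For a product space $F$ with $\kappa$ factors, all from separating modes, define its {\it excess}
\[
\ex(F):=\dim F-\kappa h-1.
\]
Here $C_k$ counts as two factors.

\begin{prop}\label{pr:basic}
Suppose \eqref{eq:HD} is connected, and let $K$ be a set of separating modes. Distribute the $2|K|$ factors $X_k,Y_k$, $k\in K$, among product spaces $F_1,\ldots,F_\ell$, where $\ell\ge2$ and each of $F_1,F_2$ contains a mode. Then
\begin{equation}\label{eq:basic}
r\ge\beta(\cH)-2(h+v-1)+{\sum}_{\nu=1}^\ell\ex(F_\nu).
\end{equation}
\end{prop}
\begin{proof}
Let $F_1':=F_1\prod_{k\notin K}C_k$. It avoids a separating mode, namely one contained in $F_2$. Repeated use of Lemma~\ref{lm:grow} gives
\[
\dim F_1'\ge\dim F_1+2{\sum}_{k\notin K}h_k.
\]
By \eqref{eq:rel}, the span of the $P_\omega$ has dimension at most $r+v+2h-1$. Group their tensor factors according to $F_1',F_2,\ldots,F_\ell$. Theorem~\ref{th:split} gives
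\[
r+v+2h-2\ge 2{\sum}_{k\notin K}h_k+2|K|h+{\sum}_\nu\ex(F_\nu).
\]
By \eqref{eq:hk}, this is \eqref{eq:basic}.
\end{proof}

\section{Lower bounds for Hermitian ranks}
\label{sc:low}

We first apply Proposition~\ref{pr:basic} with one mode in each product space. For a tensor with $v=0$, a separating mode $k$ is called {\it starlike} if each set $\{I_p(k),J_p(k)\}$ has an element that lies in none of the others. Equivalently, these sets are the edges of a disjoint union of stars.

\begin{lemma}\label{lm:one}
Let $k$ be a separating mode.
\begin{enumerate}
\item[(i)] We have $\ex(C_k)\ge\max\{0,v-1\}$. If $h\ge1$, then $\ex(C_k)\ge v/2$.
\item[(ii)] If $v=0$ and $k$ is starlike, then $\ex(C_k)\ge h-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the superscript $k$. Let $V\subseteq C_k$ be the subspace of functions vanishing on $T$. Then $\ex(C_k)=\dim V-1$.

(i) The space $V$ contains all $x_ay_a$. These functions are not all zero, and they span a space of dimension $v$ on $\Delta$. This gives the first bound, and the second one for $v=0$. Let $h,v\ge1$. By Lemma~\ref{lm:detect}, $z_t$ does not vanish on all of $R$, so some $u_i^k$ has at least two nonzero entries. The vectors $u_i^k$ with $i\in\Delta$ have only one. Hence $\dim V\ge\max\{2,v\}\ge1+v/2$.

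(ii) For each summand, choose an index that only this summand uses in the mode $k$. Let $A$ be the set of these $h$ indices. Every arc has exactly one of its two indices in $A$, so $x_ay_b\in V$ for $a,b\in A$. The functions $x_a$, $a\in A$, are linearly independent on $T$, hence on $R$ by Lemma~\ref{lm:detect}. A generic $y\in\spn\{y_b\}_{b\in A}$ is nonzero at every point of $R$ where some $x_a$, $a\in A$, is nonzero. So the $h$ functions $x_ay\in V$ are linearly independent.
\end{proof}

\begin{theorem}\label{th:low}
Let $\cH$ be as in \eqref{eq:exp}, with $h\ge1$ and with $s$ separating modes.
\begin{enumerate}
\item[(i)] If $s\ge4$, or if $s\ge2$ and $v=0$, then
\[
\beta(\cH)-2(h-1)\le\hrank(\cH)\le\beta(\cH).
\]
\item[(ii)] If $v=0$ and two modes are starlike, then $\hrank(\cH)=\beta(\cH)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:beta}. Split a rank decomposition as in Lemma~\ref{lm:comp}. Consider one part, of length $r'$, whose sum $\cH'$ has $h'$ off-diagonal and $v'$ diagonal summands. Apply Proposition~\ref{pr:basic} to it, with the $s$ product spaces $C_k$ of the separating modes of $\cH$.

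(i) If $h'=0$, then Lemma~\ref{lm:one}(i) gives
\[
r'\ge\beta(\cH')+(s-2)(v'-1)\ge\beta(\cH').
\]
If $h'\ge1$, the total excess is at least $sv'/2\ge2v'$, so $r'\ge\beta(\cH')-2(h'-1)$. Now sum over the parts.

(ii) The two modes remain starlike for $\cH'$. By Lemma~\ref{lm:one}, the total excess is at least $2(h'-1)$. So $r'\ge\beta(\cH')$ for every part.
\end{proof}

For instance, if $I_p=(1,\ldots,1)$ and $J_p=(p+1,\ldots,p+1)$ for $p\le h$, and $v=0$, then the Hermitian rank is $2mh$ for every $m\ge2$. Without the starlike condition, additivity can fail.

\begin{example}\label{ex:tri}
Let $\theta:=\exp(2\pi\sqrt{-1}/3)$ and $D:=\mathrm{diag}(1,\theta,\theta^2)$. Consider
\[
\cH:=\frac14\sum_{u=(1,\pm1,\pm1)}\big([u,u]_\oh-[Du,Du]_\oh\big)\in\bC^{[3,3]}.
\]
Its entry at $I=(a,a')$, $J=(b,b')$ is $1-\theta^{a+a'-b-b'}$ if every index occurs an even number of times among $a,a',b,b'$, and is zero otherwise. So the entry is nonzero exactly when $a=a'\ne b=b'$, that is,
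\[
\cH={\sum}_{1\le a<b\le3}\E^{(a,a)(b,b)}\big(1-\theta^{2(a-b)}\big).
\]
Both modes are separating, $h=3$, $v=0$ and $\beta(\cH)=12$. The given decomposition has length $8=12-2(3-1)$. By Theorem~\ref{th:low}(i), $\hrank(\cH)=8$.
\end{example}

\section{Additivity of Hermitian ranks}
\label{sc:add}

We keep the notation of Section~\ref{sc:fun}. By \eqref{eq:basic}, we need a total excess larger than $2(h+v-1)$. To get it from a bounded number of modes, we need product spaces whose excess is a fixed fraction of $h$. Single modes do not provide this, because $\dim C_k\le n_k^2$ while $2h$ can be as large as $n_k^2-n_k$.

The argument has two steps. If three modes have small excess, then most summands have disjoint sets of terms attached to them. Counting shows that these sets have a rigid form in many other modes, and this form forces pairs of modes to have large excess.

\subsection{Triples of modes}

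\begin{lemma}\label{lm:loc}
Suppose the modes $1,2,3$ are separating. Then there exist a set $L$ of arcs from distinct summands, and functions $f_t\in C_1C_2C_3$ for $t\in L$, such that
\begin{enumerate}
\item[(i)] $f_t(t)\ne0$, and the sets $\{i\in R:f_t(i)\ne0\}$, $t\in L$, are pairwise disjoint;
\item[(ii)] $h-|L|\le\ex(C_1X_2)+\ex(Y_2C_3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, $x_a,y_a,z_t,a(t),b(t)$ refer to the mode $2$. An arc is {\it increasing} if $a(t)<b(t)$. Each off-diagonal summand has exactly one increasing arc. For $i\in R$, let $\min(i)$ and $\max(i)$ be the first and last positions of nonzero entries of $u_i^2$. Define
\begin{align*}
W_a&:=\{w\in C_1:\ w(i)=0\text{ for all }i\in R\text{ with }\min(i)<a\},\\
W'_b&:=\{w\in C_3:\ w(i)=0\text{ for all }i\in R\text{ with }\max(i)>b\}.
\end{align*}
Let $q_1$ be the number of increasing arcs $t$ at which all of $W_{a(t)}$ vanishes. Let $q_2$ be the number of increasing arcs $t$ at which all of $W'_{b(t)}$ vanishes.

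We show that $q_1\le\ex(C_1X_2)$. Consider
\[
V:={\sum}_{a}W_ax_a\subseteq C_1X_2 .
\]
For $w\in W_a$, the restriction of $wx_a$ to $R$ is supported in $\{i:\min(i)=a\}$, and it is zero exactly when $w\in W_{a+1}$. We have $W_1=C_1$, and $W_{n_2+1}=0$ by Lemma~\ref{lm:detect}. Together with Lemma~\ref{lm:one}(i), this gives
\[
\dim V\ge{\sum}_a\dim(W_a/W_{a+1})=\dim C_1\ge2h+1.
\]

Let $w\in W_a$, and suppose $wx_a$ is nonzero at an arc $t$. Then $a(t)=a$ and $w(t)\ne0$. If $b(t)<a$, then $wz_t$ vanishes on $R$, because $w(i)=0$ when $\min(i)<a$ and $y_{b(t)}(i)=0$ otherwise. But $wz_t\in C_1C_2$ is nonzero at $t$, which contradicts Lemma~\ref{lm:detect}. So $t$ is increasing, and it is not counted by $q_1$. Therefore $V$ vanishes at $h+q_1$ arcs. Functions in $C_1X_2$ take arbitrary values on $T$, so
\[
\dim C_1X_2\ge\dim V+h+q_1\ge3h+1+q_1,
\]
as claimed.

Now reverse the order of the indices, and interchange $x$ with $y$ and the mode $1$ with the mode $3$. The same argument, applied to $\sum_bW'_by_b$, gives $q_2\le\ex(Y_2C_3)$.

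Let $L$ be the set of increasing arcs counted by neither $q_1$ nor $q_2$. Then (ii) holds. For $t\in L$, choose $w\in W_{a(t)}$ and $w'\in W'_{b(t)}$ that are nonzero at $t$, and put $f_t:=wz_tw'$. If $i\in R$ and $f_t(i)\ne0$, then $\min(i)=a(t)$ and $\max(i)=b(t)$. These two numbers determine $t$, because the mode $2$ is separating. This proves (i).
\end{proof}

\subsection{Pairs of modes}

Fix a set $M$ of at least two separating modes. Let $P^M_\omega$ be the tensor obtained from $P_\omega$ by keeping only the modes in $M$. We say that a set $Z\subseteq R$ {\it spans} the arc $t$ if
\[
P_t^M\in\spn\{P_i^M\}_{i\in Z}.
\]
Since the $P_i^M$ are Hermitian, $Z$ then also spans $\bar t$. For every nonempty $M'\subseteq M$, it follows that
\begin{equation}\label{eq:P}
g\in C_{M'},\ g|_Z=0\quad\Longrightarrow\quad g(t)=g(\bar t)=0.
\end{equation}
(To reduce to $M'=M$, multiply $g$ by the $z^k_t$, or by the $z^k_{\bar t}$, for $k\in M\setminus M'$.)

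By \eqref{eq:P}, the functions $z_t^k,z_{\bar t}^k,\sigma_k$ are linearly independent on $Z$. So $\dim C_k|_Z\ge3$ for all $k\in M$. If equality holds, $Z$ is called {\it circular} in the mode $k$.

\begin{lemma}\label{lm:circ}
Suppose that $Z$ spans $t$.
\begin{enumerate}
\item[(i)] If $Z$ is circular in $k\in M$, then $|z_t^k|/\sigma_k$ is a positive constant on $Z$, and $z_{t'}^k$ vanishes on $Z$ for all arcs $t'\ne t,\bar t$.
\item[(ii)] If no proper subset of $Z$ spans $t$, then
\[
\dim C_M|_Z\ge2|M|+1+\#\{k\in M:\ Z\text{ is not circular in }k\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Drop the index $k$, and let $a=a(t)$, $b=b(t)$. The functions $z_t,z_{\bar t},\sigma$ form a basis of $C|_Z$. By \eqref{eq:P}, every function in $C$ that vanishes at $t$ and $\bar t$ is a constant multiple of $\sigma$ on $Z$. This applies to all monomials $x_{a'}y_{b'}$ other than $z_t,z_{\bar t}$. Hence $|z_t|^2=(x_ay_a)(x_by_b)$ is a constant multiple of $\sigma^2$ on $Z$, and the constant is not zero.

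For an index $c\ne a,b$, we have
\[
z_t\,(x_cy_c)=(x_ay_c)(x_cy_b).
\]
The three monomials in parentheses are constant multiples of $\sigma$ on $Z$, and $z_t$ is not. Hence $x_cy_c=|x_c|^2$ vanishes on $Z$. Since $k$ is separating, each arc $t'\ne t,\bar t$ uses such an index $c$.

(ii) The tensors $P^M_\omega$, $\omega\in Z\cup\{t\}$, form a minimal linearly dependent family, which is connected. Its span has dimension $\dim C_M|_Z$. Theorem~\ref{th:split}, with one factor for each mode, gives
\[
\dim C_M|_Z\ge1+{\sum}_{k\in M}(\dim C_k|_Z-1).
\]
Each circular mode contributes $2$, and each other mode at least $3$.
\end{proof}

\begin{lemma}\label{lm:pair}
Let $j,k\in M$ be distinct, and let $G$ be a set of arcs from distinct summands. Suppose each $t\in G$ is spanned by a set $Z_t$ that is circular in the mode $j$. Then
\[
\ex(C_jC_k)\ge|G|+v-1.
\]
\end{lemma}
\begin{proof}
Let $G_1$ be the set of $t\in G$ for which $Z_t$ is also circular in $k$, and let $G_2:=G\setminus G_1$. For each $t\in G$, we construct a subspace $V_t\subseteq C_jC_k$ with $\dim V_t|_{Z_t}\ge5$.

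Case I: $t\in G_1$. Let $V_t$ be spanned by
\[
z_t^jz_t^k,\quad z_{\bar t}^jz_{\bar t}^k,\quad z_t^j\sigma_k,\quad z_{\bar t}^j\sigma_k,\quad \sigma_jz_t^k,\quad z_t^jz_{\bar t}^k .
\]
Restrict these to $Z_t$ and divide by $\sigma_j\sigma_k$. By Lemma~\ref{lm:circ}(i), up to positive constants they become
\[
\xi\eta,\quad(\xi\eta)^{-1},\quad\xi,\quad\xi^{-1},\quad\eta,\quad\xi\bar\eta,
\]
where $\xi,\eta$ are functions of modulus one. Before the restriction, the last four functions and $\sigma_j\sigma_k$ vanish at $t$ and $\bar t$. So \eqref{eq:P} implies that
\begin{equation}\label{eq:ind}
\xi\eta,\ (\xi\eta)^{-1}\ \text{ are linearly independent modulo }\spn\{1,\xi,\xi^{-1},\eta,\xi\bar\eta\}.
\end{equation}
The functions $\xi,\xi^{-1}$ are also linearly independent. Suppose $\dim V_t|_{Z_t}\le4$. Then there are constants such that
\[
\eta=\alpha_1\xi+\alpha_2\xi^{-1},\qquad \xi\bar\eta=\gamma_1\xi+\gamma_2\xi^{-1},\qquad(\alpha_1,\alpha_2)\ne(0,0).
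\]
The first equation gives $\xi\bar\eta=\bar\alpha_1+\bar\alpha_2\xi^2$. Therefore
\[
\bar\alpha_2\xi^3-\gamma_1\xi^2+\bar\alpha_1\xi-\gamma_2=0,
\]
and $\xi$ takes at most three values on $Z_t$. By interpolation, every function of $\xi$ is then a linear combination of $\xi^{-1},1,\xi$. This applies to $\xi\eta=\alpha_1\xi^2+\alpha_2$, which contradicts \eqref{eq:ind}.

Case II: $t\in G_2$. Let $V_t:=z_{\bar t}^jC_k+\bC z_t^jz_t^k$. By Lemma~\ref{lm:circ}(i), $z_{\bar t}^j$ has no zero on $Z_t$. So $z_{\bar t}^jC_k$ has dimension $\dim C_k|_{Z_t}\ge4$ on $Z_t$. This space vanishes at $t$, while $z_t^jz_t^k$ does not. By \eqref{eq:P}, we get $\dim V_t|_{Z_t}\ge5$.

Next, let $V_0$ be spanned by $z_t^jz_t^k$ and $z_t^j\sigma_k$, for the $2(h-|G|)$ arcs $t$ with $t,\bar t\notin G$. These functions are linearly independent. Indeed, in a linear relation among them, evaluation on $T$ shows that the $z_t^jz_t^k$ do not occur. Division by $\sigma_k$ then gives a combination of the $z_t^j$ that vanishes on $R$. It vanishes on $T$ by Lemma~\ref{lm:detect}, so its coefficients are zero. Thus $\dim V_0=4(h-|G|)$.

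Finally, list pairs consisting of a space and a set in the following order:
\[
(C_jC_k,\Delta),\qquad (V_t,Z_t)_{t\in G_1},\qquad (V_t,Z_t)_{t\in G_2},\qquad (V_0,\Omega).
\]
Each space vanishes on all the earlier sets. For $\Delta$, this holds because all $z_t^j$ and $z_t^k$ vanish there. For the sets $Z_t$, it follows from Lemma~\ref{lm:circ}(i). So $\dim C_jC_k$ is at least the sum of the dimensions of the spaces on their own sets. Since $j$ is separating, the first of these is $v$. We obtain
\[
\dim C_jC_k\ge v+5|G|+4(h-|G|)=4h+|G|+v. \qedhere
\]
\end{proof}

\subsection{Ranks and rank decompositions}

\begin{prop}\label{pr:conn}
Suppose $\cH$ has at least $33$ separating modes and at least two summands. Then every connected decomposition of $\cH$ has length $r>\beta(\cH)$.
\end{prop}
\begin{proof}
Let $N:=h+v-1\ge1$, and fix a set $K$ of $33$ separating modes. Assume that $r\le\beta(\cH)$. For every distribution of factors allowed in Proposition~\ref{pr:basic}, we then have
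\begin{equation}\label{eq:budget}
{\sum}_\nu\ex(F_\nu)\le2N.
\end{equation}

First, divide $K$ into $11$ triples $(j,k,l)$, and use the spaces $C_jX_k$ and $Y_kC_l$ for each triple. By \eqref{eq:budget}, some triple has total excess at most $2N/11$. Renumber the modes so that this triple is $(1,2,3)$ and $K=[33]$. Take $L$ and $f_t$ from Lemma~\ref{lm:loc}, and let $q:=h-|L|$. Then
\begin{equation}\label{eq:q}
q\le\ex(C_1X_2)+\ex(Y_2C_3)\le 2N/11.
\end{equation}

Let $M:=\{5,\ldots,33\}$, so $|M|=29$. The space $F:=C_1C_2C_3C_M$ avoids the separating mode $4$. For $t\in L$, Lemma~\ref{lm:detect} gives
\[
c_tf_t(t)\,g(t)={\sum}_{i\in R}\lambda_ig_t(i)f_t(i)\,g(i)\qquad\text{for all }g\in C_M.
\]
So the set $\{i\in R:f_t(i)\ne0\}$ spans $t$. Choose a minimal subset $Z_t$ of it that spans $t$. For $k\in M$, let $B_k$ be the number of $t\in L$ for which $Z_t$ is not circular in $k$. Put $B:=\sum_{k\in M}B_k$.

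The subspaces $f_tC_M\subseteq F$ have disjoint supports in $R$. Hence Lemma~\ref{lm:circ}(ii) gives
\[
\dim F\ge{\sum}_{t\in L}\dim C_M|_{Z_t}\ge59(h-q)+B.
\]
On the other hand, Lemmas~\ref{lm:grow} and~\ref{lm:detect} give
\[
\dim F+2{\sum}_{k\notin K}h_k\le\dim C_{[m]\setminus\{4\}}\le|R|\le\beta(\cH)+v.
\]
By \eqref{eq:hk}, this means that $\dim F\le66h+2v$. Therefore
\begin{equation}\label{eq:B}
B\le7h+2v+59q\le7N+7+59q.
\end{equation}

Now we distribute the factors in a second way. Choose the $14$ modes $j\in M$ with the smallest $B_j$. The sum of these $B_j$ is at most $B/2$. Pair these modes with $14$ of the other $15$ modes in $M$. For each pair $(j,k)$, apply Lemma~\ref{lm:pair} to the $h-q-B_j$ arcs $t\in L$ for which $Z_t$ is circular in $j$. It gives
\[
\ex(C_jC_k)\ge N-q-B_j .
\]
Use these $14$ spaces, together with $C_1X_2$, $Y_2C_3$, $C_4$, and $C_l$ for the remaining mode $l\in M$. The last two have nonnegative excess by Lemma~\ref{lm:one}. So \eqref{eq:budget} and \eqref{eq:q} give
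\[
14(N-q)-B/2+q\le2N.
\]
Combined with \eqref{eq:B}, this yields
\[
17N\le85q+7.
\]
Since $11q\le2N$, we get $187q\le34N\le170q+14$. The nonnegative integer $q$ must be zero. Then $17N\le7$, which contradicts $N\ge1$.
\end{proof}

The following is our main result.

\begin{theorem}\label{th:main}
Let $\cH$ be as in \eqref{eq:exp}. If $\cH$ has at least $33$ separating modes, then
\[
\hrank(\cH)={\sum}_{p=1}^{h+v}\hrank\E^{I_pJ_p}(c_p)=2(d_1+\cdots+d_h)+v.
\]
Moreover, every rank decomposition of $\cH$ is a union of rank decompositions of the summands $\E^{I_pJ_p}(c_p)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:comp}, a rank decomposition of $\cH$ is a union of connected rank decompositions of tensors $\cH_\nu$. Each $\cH_\nu$ has at least $33$ separating modes, and its decomposition has length at most $\beta(\cH_\nu)$ by \eqref{eq:beta}. By Proposition~\ref{pr:conn}, each $\cH_\nu$ is a single summand. The formula now follows from \eqref{eq:NY}.
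\end{proof}

The theorem attaches a tensor of known Hermitian rank to every Hermitian matrix.

\begin{corollary}\label{cor:A}
Let $A$ be an $n$-by-$n$ Hermitian matrix, with $2h$ nonzero entries off the diagonal and $v$ nonzero entries on it. For every $m\ge33$,
\[
\hrank\Big({\sum}_{a,b=1}^nA_{ab}\,e_a^{\otimes m}\otimes e_b^{\otimes m}\Big)=2mh+v.
\]
\end{corollary}
\begin{proof}
All $m$ modes are separating, and $d_p=m$ for $p\le h$.
\end{proof}

\begin{example}
Let $n\ge2$ and $\psi:=e_1^{\otimes m}+\cdots+e_n^{\otimes m}$. Up to scaling, $\psi\otimes\overline\psi$ is the $m$-partite Greenberger--Horne--Zeilinger (GHZ) state with $n$ levels. It corresponds to the matrix $A$ of all ones, and its cp rank is at most $n^2$. By Corollary~\ref{cor:A},
\[
\hrank(\psi\otimes\overline\psi)=mn(n-1)+n\qquad(m\ge33).
\]
For all $m\ge4$, Theorem~\ref{th:low}(i) gives
\[
(m-1)n(n-1)+n+2\le\hrank(\psi\otimes\overline\psi)\le mn(n-1)+n.
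\]
For qubits ($n=2$), the two bounds agree. So the Hermitian rank is $2m+2$ for all $m\ge4$.
\end{example}

\section{Hermitian border ranks}
\label{sc:border}

Every flattening of a basis tensor has rank at most two, so flattenings say little about its Hermitian border rank. We use the classical substitution method (see \cite{BCS}), with a bound on the size of each substitution.

\begin{lemma}\label{lm:Q}
For any unit vectors $u,u'\in\bC^2$, there is a $2$-by-$2$ Hermitian matrix $Q$ such that
\[
u^*Qu=(u')^*Qu'=0,\qquad |Q_{12}|=1,\qquad\|Q\|\le2.
\]
\end{lemma}
\begin{proof}
Choose $\zeta$ of modulus one such that $\mathrm{Re}(\zeta\,\overline{u_1}u_2)=\mathrm{Re}(\zeta\,\overline{u'_1}u'_2)$. Put $\alpha:=-2\,\mathrm{Re}(\zeta\,\overline{u_1}u_2)$, so $|\alpha|\le1$. Then
$Q=\left(\begin{smallmatrix}\alpha&\zeta\\ \bar\zeta&\alpha\end{smallmatrix}\right)$
has the required properties.
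\end{proof}

\begin{theorem}\label{th:border}
Suppose that $I,J$ differ in exactly $d\ge1$ modes, and $c\ne0$. Every Hermitian tensor $\A$ with
\[
\|\A-\E^{IJ}(c)\|<2^{1-d}|c|
\]
has $\hrank(\A)\ge2d$. Consequently, $\hbrank\E^{IJ}(c)=2d$.
\end{theorem}
\begin{proof}
In each mode $k$, keep only the indices $I(k),J(k)$. This increases neither Hermitian ranks nor distances. After deleting the modes of dimension one, we may assume that $m=d$, all $n_k=2$, $I=(1,\ldots,1)$ and $J=(2,\ldots,2)$.

Suppose $\hrank(\A)\le2d-1$. Allowing zero coefficients, write
\[
\A={\sum}_{i=1}^{2d-1}\lambda_i[u_i^1,\ldots,u_i^d]_\oh
\]
with unit vectors $u_i^k$. For $k<d$, let $Q_k$ be given by Lemma~\ref{lm:Q} for the vectors $u^k_{2k-1},u^k_{2k}$. Contracting the mode $k$ with $Q_k$, for all $k<d$, gives a linear map $\Phi$ such that
\[
\Phi\big([u^1,\ldots,u^d]_\oh\big)=\Big({\prod}_{k<d}(u^k)^*Q_ku^k\Big)\,u^d(u^d)^* .
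\]
By the Cauchy--Schwarz inequality, its operator norm is at most $\prod_{k<d}\|Q_k\|\le2^{d-1}$.

The map $\Phi$ annihilates the first $2d-2$ terms of $\A$, so the matrix $\Phi(\A)$ has rank at most one. The matrix $\Phi(\E^{IJ}(c))$ has zero diagonal, and its two other entries have modulus $|c|$. Both of its singular values are $|c|$. Hence
\[
|c|\le\|\Phi(\A)-\Phi(\E^{IJ}(c))\|\le2^{d-1}\|\A-\E^{IJ}(c)\|.
\]
This proves the first statement. The second follows from it and \eqref{eq:NY}.
\end{proof}

\section{Conclusions and future work}
\label{sc:con}

We have extended the rank formula for basis tensors to all sums with at least $33$ separating modes, and reduced the rank decompositions of such sums to those of the summands. With four separating modes and $h\ge1$ off-diagonal summands, the formula holds up to an error of at most $2(h-1)$. For one basis tensor, it also gives the Hermitian border rank.

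The constant $33$ comes from the counting in Proposition~\ref{pr:conn}, and we do not claim that it is the least possible. Example~\ref{ex:tri} shows that it cannot be replaced by $2$.

\begin{problem}
What is the least $s$ such that $\hrank(\cH)=\beta(\cH)$ for every Hermitian tensor with at least $s$ separating modes? Is it $3$?
\end{problem}

The proof of Theorem~\ref{th:main} uses the zero patterns of the decomposing vectors, so it does not apply to limits of decompositions.

\begin{problem}
Is $\hbrank(\cH)=\beta(\cH)$ whenever sufficiently many modes are separating?
\end{problem}

\end{document}
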